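# Braess-like Paradoxes in the Non-Cooperative Scheduling of Finite Bags of Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Legrand and Touati proved that when selfish schedulers with infinite bags of tasks share a multi-port master-worker platform, adding resources cannot lower the throughput of all of them. We study how much of this guarantee survives when bags are finite, in the fluid model where the active applications always run at their equilibrium rates. With release dates, an upgrade can multiply the response time of every application by $\Omega(K/\log K)$, where $K$ bounds the number of applications, and no platform of this model does worse. For large $K$, the lower bound needs only one worker, two task types and an arbitrarily small upgrade. Both bounds hold for every memoryless sharing rule that, on each worker, is Pareto-optimal and envy-free and guarantees an equal share. When all applications start together, increasing the capacities of a single-worker platform never increases the makespan of the selfish schedulers. With three workers the paradox occurs even then, but simultaneous release limits its degree to $O(\log K)$.

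## I. Introduction

The operator of a shared platform expects that a faster link or processor will benefit at least one user. Braess [2] showed that selfish behavior can defeat this expectation, and in load balancing the harm can be arbitrarily large [3]. Bag-of-task scheduling appeared to be an exception. Legrand and Touati [1] considered selfish schedulers on a platform whose links and processors are shared fairly. They proved that the equilibrium, although sometimes Pareto-inefficient, admits no Braess-like paradox [1, Theorem 3].

Their theorem is about throughput, which stands in for completion time when bags are large. But a finite bag ends, and its departure changes the rates of the others. We show that this effect destroys the guarantee. Our contributions are the following.

- In Section II-E we give five applications on one worker that all finish later when the bandwidth grows by about 1%.

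- In Section III we use release dates to slow down each of at most $K$ applications by a factor $\Omega(K/\log K)$. The platform has one worker, so the allocation is Pareto-optimal at every instant. The result holds for every rule that is fair in the sense of Definition 1, including dominant resource fairness and proportional fairness.

- In Section IV we prove the matching bound $O(K/\log K)$ for fair rules, with any number of workers, any task types and any upgrade.

- In Section V we consider simultaneous release. For the equilibrium of [1], the no-paradox theorem extends to finite bags on one worker and fails on three. For all fair rules, the degree of a paradox is then $O(\log K)$.

Several related effects are known. Extra processors can lengthen a list schedule [4], extra capacity can destabilize a multiclass queueing network [5], and flows over time show paradoxes in networks where static flows show none [6]. Closer to our setting, Ghodsi et al. [7] showed that under Pareto optimality and an equal-share guarantee, an upgrade must sometimes hurt *some* user. Completion times under fair multi-resource sharing have been studied under stochastic demand [8] and compared with an optimal schedule [9]. We compare a rule with itself on a better platform and require *every* user to lose. We know of no earlier bound of this kind for fair sharing of finite jobs.

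Section VI discusses the limits of these results.

## II. Platform and Application Models

### A. Platform Model

We use the multi-port platform of [1]. A master serves $N$ workers. Worker $n$ has a CPU of speed $W_n>0$ and a private link of bandwidth $B_n>0$. An *augmented* platform is obtained from an *initial* one by increasing some capacities or adding workers.

### B. Application Model

A task of application $k$ requires $w_k>0$ units of computation and $b_k>0$ units of communication. We write $c_k=b_k/w_k$. Unlike in [1], the application has a release date $r_k$ and a finite bag of $q_k>0$ tasks. It is *active* from $r_k$ until its bag is exhausted, at time $r_k+F_k$. We call $F_k$ its *response time*.

Tasks are treated as a fluid. Scaling all bags and release dates by a common factor scales all response times by that factor, so the bags in our examples can be made as large as desired.

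### C. Resource Sharing

A *sharing rule* gives a rate $x_k$ to each application of the active set $A$ on a worker $(W,B)$. The rates satisfy $\sum_k w_kx_k\le W$ and $\sum_k b_kx_k\le B$. The rule is memoryless: it depends only on $(W,B)$ and on the pairs $(w_k,b_k)$ of the active applications. The total rate of an application is the sum of its rates on the workers.

**Definition 1.** A rule is *fair* if it always satisfies the following conditions.

- **(R1)** At least one resource is saturated.
- **(R2)** If $c_k\le c_l$, then $w_kx_k\ge w_lx_l$ and $b_kx_k\le b_lx_l$.
- **(R3)** $x_k\ge \frac1{|A|}\min(W/w_k,\,B/b_k)$.

On one worker, these conditions are Pareto optimality, envy-freeness and the equal-share guarantee. Dominant resource fairness and proportional fairness satisfy them [7].

The *non-cooperative rule* assigns the equilibrium rates of [1, Theorem 1], which arise when every active scheduler floods the worker. These rates form the unique feasible vector with the following property (see also [8, Section 2.4]).

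- **(E)** Every application has a *bottleneck*: a saturated resource of which no other application consumes more.

Let $u=\max_k w_kx_k$ and $v=\max_k b_kx_k$. Property (E) gives $w_kx_k=\min(u,v/c_k)$, hence (R2). It also gives (R1) and (R3), so this rule is fair. We will use two special cases, where means are taken over $A$:

$$
\operatorname{mean}(c_k)\le \frac BW\ \Rightarrow\ x_k=\frac{W}{|A|w_k},
\qquad
\operatorname{mean}(1/c_k)\le \frac WB\ \Rightarrow\ x_k=\frac{B}{|A|b_k}.
\tag{1}
$$

Our schedulers thus maximize their current throughput, as in [1]. We do not claim that this is a best response for a scheduler that knows future arrivals.

### D. Degree of a Paradox

We adapt Kameda's measure, recalled in [1], to response times.

**Definition 2.** Run the same applications on an initial and an augmented platform, with response times $F_k$ and $F'_k$ respectively. The *degree* of this instance is $\min_k F'_k/F_k$. The instance is a *paradox* if its degree exceeds $1$.

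### E. A Simple Example

Take one worker with $W=60$ under the non-cooperative rule, and raise $B$ from $594$ to $600$. All five applications have $w_k=1$.

| $k$ | $b_k$ | $r_k$ | $q_k$ | End, $B=594$ | End, $B=600$ |
|---|---|---|---|---|---|
| 1 | 9 | 0 | 1485 | 45 | 54 |
| 2 | 11 | 0 | 1617 | 60 | 60.345 |
| 3 | 17 | 45 | 240 | 57 | 60.3 |
| 4 | 1 | 45 | 180 | 54 | 57 |
| 5 | 1 | 54 | 60 | 57 | 57.75 |

All rates follow from (1). Initially, applications 1 and 2 run at rates $33$ and $27$ until time $45$. On $[45,57)$, three applications are active at a time, each at rate $20$. Application 2 then runs alone at rate $54$.

After the upgrade, every active application has rate $30$ on $[0,45)$, rate $15$ on $[45,57)$ and rate $20$ on $[57,57.75)$. Applications 2 and 3 then need $792$ and $765$ more units of communication, and they share the link equally. Application 2 gains at first, but it ends up behind like all the others.

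## III. Paradoxes of Large Degree

We use the two task types of the example in [1, Section II-E]. Type X has $(w,b)=(2,1)$ and type Y has $(w,b)=(1,2)$.

**Theorem 1.** *There is an absolute constant $c>0$ with the following property. Fix a fair rule and $0<\varepsilon\le10^{-6}$. For every $K$ large enough in terms of $\varepsilon$, there are a single worker with capacities in $[1,3/2]$ and at most $K$ applications of types X and Y, with release dates, such that increasing one capacity by $\varepsilon$ is a paradox of degree at least $cK/\log K$.*

The construction draws on three earlier ideas. The upgrade first delays one application, as in [7]. Shrinking bags then pile up behind it, as in lower bounds for Round Robin [10]. Finally, the backlog grows as it moves back and forth between the two resources, as in the unstable networks of [11], [12]. The difficulty is to delay *all* applications, including the one that the upgrade favors, while using few of them.

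### A. Timetables

All workers in this section satisfy $W,B\ge1$ and $W+B\le3$. Each task uses three units of resource in total, so the total rate is at most $1$. By (R2), applications of the same type have equal rates, and the rates of the two types are within a factor $2$. Together with (R3), this shows that when $\nu$ applications are active,

$$
\frac1{2\nu}\le x_k\le\frac2\nu .
\tag{2}
$$

We describe an instance by a *timetable*, which gives each application a type and a slot $[r,r+F)$. Its bag is defined as the number of tasks it processes on the initial worker when every application is active exactly during its slot. The initial execution then follows the timetable, and $F$ is the initial response time.

We fix the constants

$$
L=12000,\qquad m=10^6,\qquad M=11m,\qquad T_0=6(M+1),\qquad \delta=\varepsilon/48 .
$$

### B. Creating a Backlog

Let $x(B)$ be the rate of an X application that shares the worker $(1,B)$ with one Y application.

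**Lemma 1.** *After possibly exchanging the two resources and the two types, there is $B\in[1,3/2]$ with $x(B)>5/16$ and $x(B+\varepsilon)\le x(B)-\delta$.*

*Proof.* On the worker $(1,1)$, (R1) forces one of the two rates to be at least $1/3$. By the exchange we may assume $x(1)\ge1/3$. If $B\ge3/2$, (R3) gives the Y application a rate of at least $3/8$, and the CPU constraint gives $x(B)\le5/16$.

Increase $B$ from $1$ in steps of $\varepsilon$ until $x(B)\le5/16$ for the first time. This takes at most $1/\varepsilon$ steps, and $x$ falls by at least $1/48$. One step therefore lowers $x$ by at least $\delta$. Take its starting point. ∎

From now on the initial worker is $(1,B)$ and the augmented worker is $(1,B+\varepsilon)$.

The timetable starts with an application $X_0$ with slot $[0,1)$ and an application $Y_0$ with slot $[0,T_0)$. Applications $X_1,\dots,X_J$ follow $X_0$ in consecutive slots of lengths $h_j=\delta j^{-10}$. The last of these slots ends at a time $t_0<2$.

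The bag of $Y_0$ depends on slots that we have not yet chosen. We treat it as infinite in the augmented execution, and justify this in Section III-D.

**Lemma 2.** *In the augmented execution, no application has finished by time $t_0$. At that time $X_0$ has at least $0.7\delta$ tasks left, and each $X_j$ with $j\ge1$ has at least $h_j/80$.*

*Proof.* By Lemma 1, $X_0$ has at least $\delta$ tasks left at time $1$, and the bag of $X_j$ exceeds $5h_j/16$. As long as no application has finished, $i+1$ applications of type X are active during the slot of $X_i$. Each has rate at most $1/(2(i+1))$ by the CPU constraint. From the start of slot $j$ up to $t_0$, each of them therefore processes at most

$$
\sum_{i\ge j}\frac{h_i}{2(i+1)}\le\frac{h_j}4+\frac\delta2\sum_{i>j}i^{-11}\le\frac3{10}h_j
$$

tasks. Since $h_1=\delta$ and $5/16-3/10=1/80$, no first completion can occur, and the bounds follow. ∎

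### C. Amplifying the Backlog

Call an application *$s$-small* if its bag is at most $s$. The *$s$-backlog* of a resource at time $t$ is the amount of that resource still needed, in the augmented execution, by the $s$-small applications released before $t$.

**Lemma 3.** *Suppose that all slots except that of $Y_0$ end by time $t$, and that one resource has $s$-backlog at least $V\ge10Ms$ at time $t$. Then we can add slots within an interval $[t,t']$ of length at most $(L+1)V$ so that:*

1. *there are at most $2L(L+1)V/s$ new slots, at most $M$ of them overlap, and their applications are $s$-small;*
2. *the $s$-backlog of that resource is at least $V/2$ throughout $[t,t']$;*
3. *the $s$-backlog of the other resource is at least $1.4V$ at time $t'$.*

*Proof.* We assume that the resource is the link. The other case is symmetric, because the argument uses neither the type of $Y_0$ nor which capacity was increased.

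Let $H=Ms/2\le V/20$. A *lane* is a sequence of consecutive slots starting at $t$. Open $m$ lanes of type X with slot length $H$, and $10m$ lanes of type Y with slot length $H/L$. For now, run them for a duration equal to the least multiple of $H$ that is at least $LV$. This duration is at most $(L+1)V$.

The initial worker has $M$ or $M+1$ active applications during this period. By (2), the new X bags lie in $[s/8,s]$ and the new Y bags are at most $s/L$. Counting the slots gives item 1.

*The link backlog persists.* On the initial worker, at most $m+1$ active applications have type X and at least $10m$ have type Y. Their aggregate rates therefore satisfy $R_X<R_Y/4$. The ratio of link usage to CPU usage is

$$
\frac{R_X+2R_Y}{2R_X+R_Y}>\frac32 .
$$

Both capacities lie in $[1,3/2]$, so the CPU is not saturated. By (R1), the link is.

Application $Y_0$ uses at most $4/M$ of either resource. Hence the applications released in $[t,t+\tau)$ bring at least $(B-4/M)\tau$ units of communication. The augmented link serves at most $(B+\varepsilon)\tau$. Its backlog therefore stays at least

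$$
V-(4/M+\varepsilon)(L+1)V\ge0.95V,
$$

which gives item 2.

*The CPU backlog grows.* We claim that it reaches $1.5V$ at some time in $[t,t+LV]$. Suppose not. Let $P_X$ and $P_Y$ be the numbers of tasks of each type counted in the $s$-backlog. Throughout this interval,

$$
2P_X+P_Y<1.5V\qquad\text{and}\qquad P_X+2P_Y\ge0.95V .
$$

Thus $P_X\le V$ and $V/8\le P_Y\le1.5V$.

Let $x$ and $y$ be the individual rates of the two types on the augmented worker. All integrals below are over $[t,t+LV]$. For a single application, the integral of its remaining bag times its rate is half the decrease of the square of its remaining bag.

The new Y applications bring at most $(L+1)V\le 2LV$ tasks, since the total initial rate is at most $1$. Treating the earlier and the new Y applications separately, we get

$$
\frac V8\int y\ \le\ \int P_Y\,y\ \le\ \frac s2\cdot1.5V+\frac s{2L}\cdot2LV .
$$

So $\int y\le14s$. Since $x\le2y$, it follows that $\int P_X\,x\le28sV$.

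On the other hand, the X lanes have aggregate initial rate at least $m/(2(M+1))\ge1/24$. They release at least $LV/24$ tasks before $t+LV$, and the augmented worker processes all but at most $V$ of them. An application with bag $q\ge s/8$ that processes $a$ tasks contributes $(q^2-(q-a)^2)/2\ge sa/16$ to the integral. Hence

$$
\int P_X\,x\ \ge\ \frac s{16}\Big(\frac L{24}-1\Big)V\ >\ 31sV,
$$

a contradiction.

Take a time at which the CPU backlog is at least $1.5V$. Let $t'$ be the first boundary of the X slots at or after it, and stop all lanes at $t'$. This changes nothing before $t'$. In the meantime the CPU backlog falls by at most $2H\le V/10$, which gives item 3. ∎

### D. Proof of Theorem 1

Let $\lambda$ be an integer that is large in terms of $\varepsilon$. Set

$$
\Lambda=10M\lambda,\qquad J=2\cdot10^5\Lambda,\qquad V_i=1.4^i\,\frac{Jh_J}{80},\qquad s_i=\min\Big(\frac{V_i}{4\Lambda},\,s^*\Big).
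$$

Here $s^*\le1/2$ depends only on $\varepsilon$ and is chosen below. Let $I$ be the first index with $V_I\ge4\lambda T_0$. Then $V_I=O(\lambda)$ and $I=O(\log(\lambda/\varepsilon))$.

*The rounds.* For large $\lambda$ we have $s_0=625h_J$. Each $X_j$ with $j>J/2$ has a bag of at most $h_j/2\le512h_J$, so it is $s_0$-small. By Lemma 2, the CPU has $s_0$-backlog at least $V_0$ at time $t_0$.

The $s_i$ are nondecreasing and $V_i\ge10Ms_i$. We can therefore apply Lemma 3 successively with $(V_i,s_i)$ for $i=0,\dots,I-1$, alternating between the resources. Round $i$ occupies an interval $[t_i,t_{i+1}]$, and nothing is released after $t_I$.

Put $t^*=t_I+\lambda T_0$ and call $[t_I,t^*]$ round $I$. Its length is at most $V_I/4$ and both capacities are at most $2$. So one resource keeps an $s_I$-backlog of at least $V_I/2$ during this round.

An $s_i$-small application contributes at most $2s_i$ to a backlog. During every round $i\le I$, the augmented worker thus has at least $V_i/(4s_i)\ge\Lambda$ active applications. By (2), every rate is at most

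$$
8s_i/V_i\ \le\ 2/\Lambda .
\tag{3}
$$

*Every application is delayed.* Every slot $[r,r+F)$ has $r\le t_I$ and $F\le T_0$, so $r+\lambda F\le t^*$.

Consider an application other than $X_0$ and $Y_0$. By Lemma 2 or by (2), it has at least $F/(4M)$ tasks left at time $\max(r,t_0)$. By (3), it processes at most $2\lambda F/\Lambda=F/(5M)$ more by time $r+\lambda F$. Hence $F'\ge\lambda F$.

For $X_0$ and $Y_0$, (3) shows that each processes at most $8(L+1)\sum_{i\le I}s_i$ tasks during $[t_0,t^*]$. The terms $s_i<s^*$ form a geometric sequence with sum at most $3.5s^*$. The other terms satisfy $4\Lambda s^*\le V_i\le V_I=O(\Lambda)$, so there are $O(\log(1/s^*))$ of them. The total is $O(s^*\log(1/s^*))$, uniformly in $\lambda$. We choose $s^*$ to make it at most $\delta/2$.

By Lemma 2, $X_0$ is then still active at $t^*$. Application $Y_0$ processes at most $t_0+\delta/2<3$ tasks by $t^*$, whereas its true bag is at least $T_0/(2(M+1))=3$. Treating that bag as infinite therefore changed nothing up to $t^*$, and $Y_0$ is still active too. The degree is at least $\lambda$.

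*The number of applications.* Since $V_i/s_i\le4\Lambda+V_i/s^*$, the instance has at most

$$
2+J+2L(L+1)\sum_{i<I}\frac{V_i}{s_i}=O\Big(\lambda\log\frac\lambda\varepsilon+\frac\lambda{s^*}\Big)
$$

applications. For $\lambda$ large in terms of $\varepsilon$, this is at most $C\lambda\log\lambda$ with $C$ absolute. Taking $\lambda=\lfloor K/(C\log K)\rfloor$ proves the theorem. ∎

## IV. Upper Bound on the Degree

Condition (R3) alone bounds the degree by $K$. We now show that the logarithm in Theorem 1 cannot be removed.

**Theorem 2.** *If every worker of the initial and augmented platforms uses a fair rule, every instance with $K\ge2$ applications has degree $O(K/\log K)$. The implied constant is absolute.*

Roughly, the first applications can pile up only if their sizes span logarithmically many scales. Delaying an application by a factor $\lambda$ then costs about $\lambda$ applications at each of these scales.

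### A. Two Constraints on Fair Executions

Let $a_k=\sum_n\min(W_n/w_k,\,B_n/b_k)$ be the rate of application $k$ when it is alone on the initial platform, and let $p_k=q_k/a_k$. Let $\nu(t)$ be the number of active applications on the augmented platform. There, application $k$ has rate at least $a_k/\nu(t)$ by (R3), so

$$
\int_{r_k}^{r_k+F'_k}\frac{dt}{\nu(t)}\le p_k .
\tag{4}
$$

Take $T\le F'_k$ and split each instant of $[r_k,r_k+T)$ equally among the active applications. Applying (4) to both $i$ and $k$ bounds the part that goes to $i$, and we obtain

$$
T\le\sum_{i:\ r_i\le r_k+T}\min(p_i,p_k).
\tag{5}
$$

On the initial platform, let $\rho_k(t)$ be the total rate of $k$ divided by $a_k$. Suppose that $k$ has rank $i$ when the active set $A$ is sorted by increasing $c_k$. By (R2), it uses at most a fraction $1/i$ of each CPU and $1/(|A|+1-i)$ of each link. Hence

$$
\rho_k(t)\le\frac1{\min(i,\,|A|+1-i)},\qquad\text{and so}\qquad\sum_k\rho_k(t)^{3/2}\le2\zeta(3/2)<6 .
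\tag{6}
$$

Put $\gamma_k=\sqrt{F_k/p_k}\ge1$. We say that $k$ has *class* $v\in\mathbb Z$ if $2^v\le p_k<2^{v+1}$.

**Lemma 4.** *Among the applications of class $v$ with $\gamma_k\le g$:*

1. *at most $6gD2^{-v}$ have their whole initial execution inside a given interval of length $D$;*
2. *at most $6gD2^{-v}+12g^3$ are released in a given interval of length $D$.*

*Proof.* By Jensen's inequality, $\int\rho_k^{3/2}\ge F_k(p_k/F_k)^{3/2}=p_k/\gamma_k\ge2^v/g$. Item 1 follows by integrating (6). Item 2 follows from item 1, because $F_k\le2^{v+1}g^2$. ∎

### B. Proof of Theorem 2

Let $\lambda$ be the degree. We may assume that it exceeds a large absolute constant. It suffices to prove $K=\Omega(\lambda\log\lambda)$.

Since $F'_k\ge\lambda p_k$, (4) shows that every application is active at some time when $\nu(t)\ge\lambda$. In particular $K\ge\lambda$. Number the applications by release date, put $\mu=\lfloor\lambda/4\rfloor$, and shift time so that $r_\mu=0$. Before time $0$ we have $\nu(t)<\lambda$, so no application finishes before then on the augmented platform.

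Call $k$ *early* if $r_k\le\lambda F_k$. The first $\mu$ applications are early. Let $g_v$ be the largest $\gamma_k$ among the early applications of class $v$, or $0$ if there are none.

**Lemma 5.** *We have $\sum_v g_v\ge G$, where $G=(\ln\mu)/30$.*

*Proof.* Fix a class $v$ that occurs among the first $\mu$ applications, and let $j_1<j_2<\dots$ be the indices at most $\mu$ in this class. Put $g=g_v$ and $d=\lceil24g^3\rceil$. By Lemma 4, the releases of $j_i$ and $j_{i+d}$ are at least $d2^v/(12g)$ apart. Between these releases, $\nu(t)\le j_{i+d}$.

Application $j_1$ stays active until time $0$. Applying (4) to it gives

$$
\sum_{l\ge1}\frac d{j_{1+ld}}\le24g,
$$

where the sum runs over the indices that exist. Grouping the $j_i$ in blocks of $d$, we get

$$
\sum_i\frac1{j_i}\le1+\ln d+24g\le30g .
$$

Summing over the classes gives $\ln\mu\le30\sum_vg_v$. ∎

Let $v_0$ be the largest integer with $\sum_{v\ge v_0}g_v\ge G$, so that $\sum_{v>v_0}g_v<G$. Call a class $u\ge v_0$ *dominant* if $g_u>0$ and $g_v\le2^{(v-u)/2}g_u$ for all $v>u$.

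Take $v\ge v_0$ with $g_v>0$. A class $u\ge v$ that maximizes $2^{-u/2}g_u$ is dominant and satisfies $g_v\le2^{(v-u)/2}g_u$. Summing this geometric bound gives

$$
G\le4\sum_{u\text{ dominant}}g_u .
\tag{7}
$$

Let $K_v$ be the number of applications of class $v$, and put $E_u=\sum_vK_v2^{-|v-u|/2}$.

**Lemma 6.** *Every dominant class $u$ satisfies $E_u\ge\lambda g_u/4100$.*

*Proof.* Put $g=g_u$, and take an early application $k$ of class $u$ with $\gamma_k=g$. Let $T=\lambda F_k=\lambda g^2p_k$. Since $r_k\le T\le F'_k$, (5) gives

$$
\lambda g^2\le\sum_{i:\ r_i\le2T}\min(p_i/p_k,\,1).
\tag{8}
$$

The first $\mu$ applications contribute at most $\lambda/4$. All the others in the sum are released in $[0,2T]$. Let $e$ be the least integer with $2^{e/2}\ge1440g$, and consider those of a class $v>u+e$.

- By item 2 of Lemma 4 and dominance, at most $24\lambda g^32^{(u-v)/2}+12g_v^3$ of them are early.

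- The rest have $F_i<r_i/\lambda\le2F_k$ and $p_i\ge2p_k$. So $\gamma_i\le g$, and their initial executions lie in $[0,4T]$. By item 1 of Lemma 4, there are at most $48\lambda g^32^{u-v}$ of them.

Summing over $v>u+e$, these applications contribute at most

$$
180\lambda g^32^{-e/2}+12G^3\ \le\ \frac{\lambda g^2}8+\frac\lambda8\ \le\ \frac{\lambda g^2}4 ,
$$

since $\lambda$ is large. The classes $v\le u+e$ therefore contribute at least $\lambda g^2/2$ to (8). Each of their applications contributes at most

$$
\min(2^{v+1-u},1)\le2^{e/2}\,2^{-|v-u|/2}\le2050g\,2^{-|v-u|/2}.
$$

Hence $\lambda g^2/2\le2050gE_u$. ∎

Finally, $\sum_uE_u\le6K$. Lemma 6 and (7) give $6K\ge\lambda G/16400$, that is, $K=\Omega(\lambda\log\lambda)$. This proves Theorem 2. ∎

**Corollary 1.** *For every fair rule, and in particular for the non-cooperative rule, the supremum of the degree over instances with release dates and at most $K$ applications is $\Theta(K/\log K)$.*

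## V. Simultaneous Release

In this section all release dates are $0$.

### A. Single Worker

**Theorem 3.** *On a single worker under the non-cooperative rule, the makespan of simultaneously released applications is nonincreasing in $W$ and in $B$. In particular, increasing these capacities never causes a paradox.*

Individual rates are not monotone in the capacities. We will find weights for which a weighted sum of the rates is.

**Lemma 7.** *Let $x$ and $x'$ satisfy (E) for the same applications on workers $(W,B)\le(W',B')$, and suppose that $x'_k<x_k$ for some $k$. After possibly exchanging the resources, $x'$ saturates the CPU and $x'_j=\varphi(c_j)x_j$ for all $j$, where $\varphi$ is positive and nondecreasing.*

*Proof.* By the exchange, we may assume that the CPU is a bottleneck of $k$ in $x'$. With $u,v$ and $u',v'$ defined as in Section II-C, we have $u'=w_kx'_k<u$. Since $\sum_jw_jx'_j=W'\ge\sum_jw_jx_j$, some rate is larger in $x'$ than in $x$. This forces $v'>v$. Therefore $\varphi(c)=\min(u',v'/c)/\min(u,v/c)$ is nondecreasing. ∎

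**Lemma 8.** *Let $x$ satisfy (E) on $(W,B)$. Suppose that each $\pi_k$ lies between $w_k/W$ and $b_k/B$, and that $\pi\cdot x=1$. If $y$ satisfies (E) for the same applications on $(\theta W,\theta'B)$, then $\pi\cdot y$ lies between $\theta$ and $\theta'$.*

*Proof.* Choose units so that $W=B=1$. Then $\pi_k-w_k$ is nonnegative when $c_k\ge1$ and nonpositive when $c_k\le1$. Property (E) is preserved when rates and capacities are scaled together, so it suffices to prove the two statements below.

*If $\theta,\theta'\ge1$, then $\pi\cdot y\ge1$.* This is clear if $y\ge x$. Otherwise, by Lemma 7, we may assume that $w\cdot y=\theta$ and $y_k=\varphi(c_k)x_k$. Then

$$
(\pi-w)\cdot y\ \ge\ \varphi(1)\,(\pi-w)\cdot x\ \ge\ 0 .
$$

*If $\theta,\theta'\le1$, then $\pi\cdot y\le1$.* This is clear if $y\le x$. Otherwise, by Lemma 7, we may assume that $w\cdot x=1$ and $y_k=x_k/\varphi(c_k)$. Then

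$$
(\pi-w)\cdot y\ \le\ (\pi-w)\cdot x/\varphi(1)\ =\ 0,
$$

so $\pi\cdot y\le w\cdot y\le1$. ∎

*Proof of Theorem 3.* Fix an ordering of the applications. Let $x^j$ be the equilibrium of $\{j,\dots,K\}$, extended by zeros. These vectors form a triangular basis, so $q=\sum_j\ell_jx^j$ for unique numbers $\ell_j$. Call the ordering *valid* if all $\ell_j\ge0$. In that case the $\ell_j$ are the times between successive completions, and the makespan is $\sum_j\ell_j$. The actual order of completion is always valid.

Define $\pi$ by $\pi\cdot x^j=1$ for all $j$. We show by downward induction that $\pi_j$ lies between $w_j/W$ and $b_j/B$. For $j=K$, it equals the larger of the two. For $j<K$, the restriction of $x^j$ to $\{j+1,\dots,K\}$ satisfies (E) on the residual worker $(W-w_jx^j_j,\ B-b_jx^j_j)$. Lemma 8, applied with $x=x^{j+1}$, shows that $1-\pi_jx^j_j$ lies between $1-w_jx^j_j/W$ and $1-b_jx^j_j/B$. This completes the induction.

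Suppose that the ordering is valid on both $(W,B)$ and $(W',B')\ge(W,B)$. Lemma 8 gives $\pi\cdot x'^j\ge1$ for every $j$, so

$$
\sum_j\ell_j=\pi\cdot q=\sum_j\ell'_j\,\pi\cdot x'^j\ \ge\ \sum_j\ell'_j .
\tag{9}
$$

In general, parametrize the segment from $(W,B)$ to $(W',B')$ by $s\in[0,1]$. The equilibria are continuous in $s$, because (E) is a closed condition with a unique solution. The sets on which the various orderings are valid therefore form a finite closed cover of $[0,1]$, and the makespan is continuous.

Let $s_0$ be the last point at which the makespan is at most its value at $0$. If $s_0<1$, one set of the cover contains both $s_0$ and a larger point. This contradicts (9), so $s_0=1$. ∎

### B. Several Workers

**Theorem 4.** *Under the non-cooperative rule, there is a paradox with three workers and simultaneous release.*

*Proof.* Take four groups of $900$, $95$, $1$ and $4$ identical applications. All have $w=1$, and the groups have $b=1/3,\ 3,\ 4,\ 1/4$ respectively. In *phase* $j$, groups $j,\dots,4$ are active. For a small $\eta>0$, the capacities $(W,B)$ are as follows.

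| Worker | Initial | Augmented |
|---|---|---|
| 1 | $(1,1)$ | $(1,1)$ |
| 2 | $\eta\,(32927,\,11988)$ | $\eta\,(40000,\,11988)$ |
| 3 | $\eta\,(399,\,1156)$ | $\eta\,(399,\,1200)$ |

The following individual rates can be checked from (1) or (E).

- On worker 1, an active application has rate $1/1000$, $1/(100b)$, $1/5$ and $1/4$ in the four phases.

- On worker 2, the rates of the four groups in phase 1 change from $\eta(36,4,3,36)$ to $\eta(35.964,\,3.996,\,2.997,\,47.952)$. The rates in phase 2 do not change.

- On worker 3, the rates in phase 1 do not change. Those of groups 2, 3 and 4 in phase 2 change from $\eta(4,3,4)$ to $\eta(3.99,3.99,3.99)$.

Let $R(\eta)$ and $R'(\eta)$ be the triangular matrices whose $(k,j)$ entry is the total rate of a member of group $k$ in phase $j$, before and after the upgrade. Then $R(\eta)-R'(\eta)=\eta Z$ for a fixed matrix $Z$.

Choose initial phase lengths $\ell=(250,3300,\theta,\theta)$, and define the bags by $q=R(\eta)\ell$. The augmented phase lengths are

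$$
\ell'=R'(\eta)^{-1}q=\ell+\eta z,\qquad z=R'(\eta)^{-1}Z\ell,
$$

provided that they are positive. At $\eta=\theta=0$, the vector $z$ solves

$$
\frac{z_1}{1000}=9,\qquad 9+\frac{z_2}{300}=34,\qquad 9+\frac{z_2}{400}+\frac{z_3}5=-3266.25,
$$

$$
9+\frac{z_2}{25}+\frac{z_3}5+\frac{z_4}4=-2955 .
$$

Thus $z=(9000,\,7500,\,-16470,\,120)$, with partial sums $9000$, $16500$, $30$ and $150$.

Fix a small $\theta>0$, and then a small enough $\eta>0$. By continuity, the partial sums of $z$ remain positive and $\ell'>0$. The delay of group $k$ is $\eta$ times the $k$-th partial sum, so every application finishes later. ∎

Such paradoxes are much milder than those of Theorem 1.

**Proposition 1.** *With simultaneous release and fair rules, the degree is at most $4(1+\ln K)$ on every platform.*

*Proof.* Use the notation of Section IV-A, order the applications so that $p_1\le\dots\le p_K$, and put $\Phi=\sum_k\sum_{i\le k}p_i$. By (5), $\sum_kF'_k\le2\Phi$.

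By (6), $\sum_k\rho_k(t)\le2(1+\ln K)$. The $k$-th initial completion therefore occurs no earlier than $(p_1+\dots+p_k)/(2(1+\ln K))$. Hence $\sum_kF_k\ge\Phi/(2(1+\ln K))$. The degree is at most $\sum_kF'_k/\sum_kF_k$, which gives the bound. ∎

## VI. Conclusion

The no-paradox theorem of [1] extends to completion times on a single worker with simultaneous release, and it fails if either assumption is dropped. With release dates, the worst degree is $\Theta(K/\log K)$. Replacing the system-level sharing by another fair memoryless rule does not change this order. To do better, a worker must give up one of (R1)–(R3), or use more information than its own capacities and the task types of the active applications.

We have not optimized the constants, and the instances of Theorem 1 are very large and adversarially timed. They say little about typical workloads, although Section II-E shows that the paradox itself needs only five applications. Two questions remain open. The first is whether the degree is bounded under simultaneous release. The second is what happens when schedulers know future arrivals and may slow themselves down on purpose.
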